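# The Price of an Unknown Covariance in Mixed-Effects Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which an arm returns $m$ correlated outcomes from a linear model with $d$ fixed effects and $k$ random effects, and the reward is an $L$-Lipschitz function of their mean vector. Lee et al. (2024) bounded the regret by $\tilde O(dL\sqrt{\Lambda T}+dmT^{1/4})$, where $\Lambda$ bounds the outcome covariance, assuming that a $\sqrt t$-consistent covariance estimator is available. Under their boundedness and sub-Gaussian conditions, but without such an estimator, we prove the bound

$$\tilde O\Big(d\sqrt{\nu T+L^2\bar\Lambda\min\{T,\;k\min(m,k)\}+L^2m}\Big).$$

Here $\nu\le L^2\Lambda$ is the variance attained by generalized least squares with the true covariance, and it can be arbitrarily smaller than $L^2\Lambda$. The algorithm needs an upper bound $\bar\Lambda\ge\Lambda$ and a lower bound on the noise variance, which enters only logarithmically. It is not polynomial-time in general. With $2^d$ arms, $m,k\ge8$, small independent noise, $T\ge d$ and $\min\{T,k\min(m,k)\}\ge d^2\bar\Lambda/m$, we show that all three terms are necessary up to logarithmic factors. The middle term disappears when the covariance is known.

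## Introduction

A single decision often produces several measurements that share a source of randomness, such as ratings from one user or responses from one clinical session. This correlation can help the learner. If a session effect shifts treated and untreated subjects equally, their difference is free of it, however large the effect is.

Lee et al. (2024) modeled such feedback as a mixed-effects contextual bandit with random-effects covariance $D$ and noise variance $\sigma^2$. For unknown $(D,\sigma^2)$, their Theorem 6 gives regret

$$O(dL\sqrt{\Lambda T}\log T)+O(dmT^{1/4}\log T),\qquad \Lambda=m\lambda_{\max}(D)+\sigma^2 .$$

This result leaves two questions. First, it charges for the largest random effect in every round, even when weighting can cancel that effect. Second, it assumes estimators of $D$ and $\sigma^2$ with error $O(t^{-1/2})$. The model does not guarantee these, since $D$ need not be identifiable from the contexts that are played.

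We resolve both questions by learning good weights instead of estimating $D$. Throughout, $r=\min(m,k)$.

### Contributions

- We remove the consistency assumption, given bounds $\bar\Lambda\ge\Lambda$ and $0<\sigma_0\le\sigma$. We also replace $L^2\Lambda$ in the leading term by the generalized least-squares (GLS) variance, and the $T^{1/4}$ remainder by one polylogarithmic in $T$ (Theorem 5). Contexts may be adaptive, and the reward function need not be monotone.
- We show that the unknown covariance costs no more than $\tilde O(kr)$ rounds at variance $L^2\bar\Lambda$. For fixed $m$ this is linear in $k$, although $D$ has order $k^2$ parameters. The algorithm uses exponentially many experts.
- We prove a lower bound showing that all three terms, including the count $kr$, are optimal up to logarithms in the regime stated in the abstract (Theorem 6 and Corollary 7).

## Related Works

For scalar linear bandits with bounded noise and unknown variances $s_t^2$, Zhao et al. (2023) obtained regret $\tilde O(d\sqrt{\sum_ts_t^2}+d)$. Jia et al. (2024) studied general function classes, and Ezer, Peled-Cohen, and Mansour (2026) studied scalar rewards with random coefficients. These methods adapt to the variance of a given scalar observation. Applied to the average outcome, they can still pay for the random effects in every round.

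Verma and Hanawal (2021) and Verma et al. (2023) reduce variance with control variates. The latter treat parameterized rewards with Gaussian noise, using one coefficient vector for all actions. In our problem the best weights change with every context. Zhou et al. (2024) adapt to the covariance of a fixed collection of items in non-contextual semi-bandits.

Jin (2026) obtained the rate $\tilde\Theta(K^{1/4}\sqrt{dT})$ for scalar linear bandits with $K\le d$ adaptively chosen arms and $T\ge d^2$. That improvement concerns the number of arms and is incomparable with ours. Like Lee et al. (2024), we seek bounds that hold for every $K$.

**Origin of the Techniques.** Turning a mistake bound into a family of experts is due to Ben-David, Pál, and Shalev-Shwartz (2009). Jin (2026) uses this device with sequences of "repairs" to a regression estimate, and we use it with repairs to a covariance. The trace and log-determinant potential comes from Byrd and Nocedal (1989); Davis et al. (2007) use it in online metric learning. Weighting samples by inverse uncertainty follows He et al. (2022) and Zhao et al. (2023), and Proposition 1 is a single-regression version of the latter's guarantee. We combine experts with Hedge (Freund and Schapire 1997). The new steps are Propositions 3 and 4 and the construction for the middle term of Theorem 6.

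## Problem Setting and Assumptions

### Mixed-Effects Bandit Problem

In round $t$, each arm $i\in[K]$ has observed contexts $X_{ti}\in\mathbb R^{m\times d}$ and $Z_{ti}\in\mathbb R^{m\times k}$, which may depend on the past. Its outcome is

$$Y_{ti}=X_{ti}\beta+\eta_{ti},\qquad \eta_{ti}=Z_{ti}\gamma_{ti}+e_{ti}.$$

The learner plays $a_t$ and observes $Y_{ta_t}$. We drop the arm index for the played arm. For a known function $f:\mathbb R^m\to\mathbb R$, the regret is

$$R(T)=\sum_{t=1}^T\Big[\max_if(X_{ti}\beta)-f(X_t\beta)\Big].$$

Let $\mathbb E_t$ denote expectation given everything that precedes the observation of $Y_t$. The learner's internal randomization is independent of $Y_t$ given the past, the contexts and $a_t$. Norms are Euclidean or operator norms.

### Assumptions

**Assumption 1 (Boundedness).** The vector $\beta$ and all rows of $X_{ti}$ and $Z_{ti}$ have norm at most one.

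**Assumption 2 (Sub-Gaussianity).** There are $D\succeq0$ and $\sigma>0$ such that, with $V_{ti}=Z_{ti}DZ_{ti}^\top+\sigma^2I_m$,

$$\mathbb E_t\eta_t=0,\qquad \mathbb E_t\eta_t\eta_t^\top=V_t,\qquad \mathbb E_te^{u^\top\eta_t}\le e^{u^\top V_tu/2}\quad\text{for all }u\in\mathbb R^m.$$

**Assumption 3 (Lipschitz continuity).** The function $f$ is $L$-Lipschitz.

All three follow from the assumptions of Lee et al. (2024). They imply $\|V_{ti}\|\le\Lambda$. We write $G=L\sqrt m$.

### Effective Variance

The Lipschitz map $\theta\mapsto f(X_{ti}\theta)$ is differentiable almost everywhere. Let $\mathcal G_{ti}$ be the closure of its set of gradients, which is a single point when $f$ is linear. Integrating along almost every line parallel to $\theta-\theta'$ and using continuity gives

$$|f(X_{ti}\theta)-f(X_{ti}\theta')|\le\max_{x\in\mathcal G_{ti}}|x^\top(\theta-\theta')|.\tag{1}$$

Each $x\in\mathcal G_{ti}$ satisfies $|x^\top h|\le L\|X_{ti}h\|$ for all $h$. Hence $x=X_{ti}^\top u$ for some $u$ with $\|u\|\le L$, and $\|x\|\le G$.

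Whenever $X_{ti}^\top u=x$, the scalar $u^\top Y_{ti}$ is unbiased for $x^\top\beta$. The GLS weight minimizes its variance. We define the *effective variance*

$$\nu_{ti}=\max_{x\in\mathcal G_{ti}}\ \min_{u:\,X_{ti}^\top u=x}u^\top V_{ti}u\ \le\ L^2\Lambda .$$

**Example.** Take a random intercept, $Z_{ti}=\mathbf 1_m$, and $f(\mu)=Lm^{-1/2}\mathbf 1^\top\mu$. Suppose the last $m/2$ rows of $X_{ti}$ are zero, representing untreated subjects. The weight $u=Lm^{-1/2}(\mathbf 1_{m/2},-\mathbf 1_{m/2})$ cancels the intercept. Thus $\nu_{ti}\le L^2\sigma^2$, whereas $L^2\Lambda=L^2(mD+\sigma^2)$.

### Weighted Least-Squares Estimator

Fix $\delta\in(0,1)$ and set

$$\iota=\log\frac{3\lceil\log_2(1+T)\rceil+5}{\delta},\qquad \zeta=(10^6\iota^2G)^2 .$$

Constants are not optimized. Before seeing $Y_t$, the learner selects $x_t\in\mathcal G_{ta_t}$ and a weight $u_t$ with $X_t^\top u_t=x_t$. With $w_t=\|x_t\|_{A_{t-1}^{-1}}$, define

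$$A_t=\zeta I_d+\sum_{\tau\le t}\frac{x_\tau x_\tau^\top}{w_\tau},\qquad \hat\beta_t=A_t^{-1}\sum_{\tau\le t}\frac{x_\tau\,u_\tau^\top Y_\tau}{w_\tau},\tag{2}$$

omitting terms with $x_\tau=0$. Let $s_t^2=u_t^\top V_tu_t$ and $\epsilon_t=x_t^\top(\hat\beta_{t-1}-\beta)$.

**Proposition 1.** *Under Assumptions 1–3, $\sum_{t\le T}w_t\le3d\log(1+T)$. Moreover, for each fixed $S>0$, with probability at least $1-2e^{-\iota}$, every $t$ with $\sum_{\tau\le t}s_\tau^2\le S$ satisfies*

$$\|\hat\beta_t-\beta\|_{A_t}^2+5\cdot10^5\iota^2\sum_{\tau\le t}\epsilon_\tau^2\le2\zeta+20\iota S .$$

## Algorithm

Given nondecreasing radii $\alpha_t$, we select

$$(a_t,x_t)\in\arg\max_{i\in[K],\,x\in\mathcal G_{ti}}\Big\{f(X_{ti}\hat\beta_{t-1})+\alpha_{t-1}\|x\|_{A_{t-1}^{-1}}\Big\}.\tag{3}$$

Suppose $\|\hat\beta_t-\beta\|_{A_t}\le\alpha_t$ for all $t$. By (1), the maximum in (3) is at least the optimal reward and at most $f(X_t\beta)+2\alpha_{t-1}w_t$. Proposition 1 then gives

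$$R(T)\le6d\,\alpha_T\log(1+T).\tag{4}$$

It remains to choose the weights and radii.

### Known $D$ and $\sigma^2$

Given a bound $\nu>0$ on all $\nu_{ti}$, the *oracle rule* uses the GLS weight for $x_t$ and the constant radius $\alpha_t^2=2\zeta+20\iota\nu T$.

### Unknown $D$ and $\sigma^2$

The learner now knows only $\bar\Lambda\ge\Lambda$ and $0<\sigma_0\le\sigma$. Put

$$B=L^2\bar\Lambda,\qquad \Phi_0=(k+1)\log(e\bar\Lambda/\sigma_0^2),\qquad P_0=I_{k+1}/\bar\Lambda .$$

We express all variances through one matrix. Define

$$q_t(u)=\big(Z_t^\top u/\sqrt m,\ \|u\|\big)\in\mathbb R^{k+1},\qquad \Sigma=\operatorname{diag}(mD+\sigma^2I_k,\ \sigma^2).$$

Since $\|Z_t\|^2\le m$,

$$u^\top V_tu\le q_t(u)^\top\Sigma\,q_t(u)\le2u^\top V_tu,\qquad \sigma_0^2I\preceq\Sigma\preceq\bar\Lambda I.\tag{5}$$

The vector $q_t(u)$ lies in $\mathcal S_t=\operatorname{range}(Z_t^\top)\times\mathbb R$, which has dimension at most $r+1$.

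**Scripts.** A *script* is a list of at most $64\Phi_0$ triples $(t,l,\pm)$ with $t\in[T]$ and $l\in[9^{r+1}]$. The set $\mathcal J$ of scripts satisfies

$$\log|\mathcal J|\le64\Phi_0\log(1+2T\cdot9^{r+1}).\tag{6}$$

Each script $j$ keeps its own matrix $P$, initially $P_0$. Once $a_t$ is chosen, it executes in order its triples with first entry $t$. To execute $(t,l,\pm)$:

1. Form, by a fixed rule, a $1/4$-net of the unit sphere of $(\mathcal S_t,\|\cdot\|_{P^{-1}})$. By the volume bound, it can be listed as $9^{r+1}$ points, allowing repetitions.
2. With $q$ the $l$-th point, replace $P$ by $P\pm qq^\top/8$.

The matrix stays positive definite because $q^\top P^{-1}q=1$. Let $C_{11}\in\mathbb R^{k\times k}$ and $C_{22}\in\mathbb R$ be the diagonal blocks of the resulting $P^{-1}$. The script proposes

$$u_t^j=\arg\min_{u:\,X_t^\top u=x_t}u^\top\hat V_t^ju,\qquad \hat V_t^j=m^{-1}Z_tC_{11}Z_t^\top+C_{22}I_m .$$

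The algorithm samples a proposal and screens it with a separate *guard* matrix $P_t$.

**Algorithm 1: Guarded-Weight UCB (GW-UCB)**

Set $Q_0=\Phi_0$ and $\kappa=1/(48\iota)$. Throughout, use $\alpha_t^2=2\zeta+10^4\iota^2BQ_t$. For $t=1,\dots,T$:

1. Choose $(a_t,x_t)$ by (3) and compute the proposals $u_t^j$.
2. Draw $j_t$ from $p_t(j)\propto\exp(-\sum_{\tau<t}\ell_\tau^j)$.
3. Set $\tilde q_t=q_t(u_t^{j_t})$, $\hat v_t=\tilde q_t^\top P_{t-1}^{-1}\tilde q_t$, $b_t=\max\{\hat v_t,B\}$ and $I_t=\mathbf 1\{\hat v_t>B\}$.
4. If $I_t=0$, take $u_t=u_t^{j_t}$. Otherwise take the minimum-norm solution of $X_t^\top u=x_t$.
5. Observe $Y_t$. With $z_t^j=(u_t^j)^\top Y_t-x_t^\top\hat\beta_{t-1}$, set
$$\ell_t^j=\min\{1,(z_t^j)^2/B\},\qquad \phi_t=\min\{1,(z_t^{j_t})^2/b_t\}.$$
6. Update (2), and set
$$Q_t=Q_{t-1}+\ell_t^{j_t},\qquad P_t=P_{t-1}+(\kappa I_t-\phi_t/2)\,\tilde q_t\tilde q_t^\top/b_t .$$

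If $T<\Phi_0$, GW-UCB instead always uses the minimum-norm weight, with $\alpha_t^2=2\zeta+20\iota BT$.

Note that $P_t\succeq P_{t-1}/2\succ0$, and that the minimum-norm weight has variance at most $B$.

## Regret Analysis

### Why Not Plug In or Cover the Covariance?

A plug-in analysis needs a consistent estimator, which may not exist. A cover of all covariance matrices avoids this, but its logarithmic size is of order $k^2$. There is also a second difficulty. A wrong covariance can propose a weight whose true variance is far above $B$, and clipping the resulting observation can bias it. Scripts address the first difficulty. The guard addresses the second, and it introduces no bias because it acts before $Y_t$ is seen.

### Regret Bound for Known $D$ and $\sigma^2$

Proposition 1 with $S=\nu T$, together with (4), gives our benchmark.

**Theorem 2.** *Under Assumptions 1–3, if all $\nu_{ti}\le\nu$, then with probability at least $1-\delta$ the oracle rule satisfies*

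$$R(T)\le6d\log(1+T)\sqrt{2\zeta+20\iota\nu T}=\tilde O\big(d\sqrt{\nu T+L^2m}\big).$$

### Regret Bound for Unknown $D$ and $\sigma^2$

Assumptions 1–3 and the bounds $\bar\Lambda\ge\Lambda$ and $0<\sigma_0\le\sigma$ are in force throughout this subsection. First, some script is nearly as good as GLS in every round.

**Proposition 3.** *For every realized sequence of played contexts, there is $j^*\in\mathcal J$ with $(u_t^{j^*})^\top V_tu_t^{j^*}\le6\nu_{ta_t}$ for all $t\le T$.*

Second, the guard turns the observable clipped losses into a bound on the true variances.

**Proposition 4.** *Let $T\ge\Phi_0$ and fix $H\ge\Phi_0$. With probability at least $1-e^{-\iota}$, every $t$ with $Q_t\le H$ satisfies $\sum_{\tau\le t}s_\tau^2\le240\,\iota BH$.*

These lead to the main result.

**Theorem 5 (Regret bound of GW-UCB).** *Let*

$$n_0=(k+1)(r+\log T)\log(e\bar\Lambda/\sigma_0^2)+\iota .$$

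*There is a universal constant $C$ such that, with probability at least $1-\delta$,*

$$R(T)\le C\,d\,\iota\log(1+T)\sqrt{\sum_{t=1}^T\nu_{ta_t}+L^2\bar\Lambda\min\{T,n_0\}+\iota^2L^2m}.$$

The algorithm does not know the $\nu_{ti}$. Since $\nu_{ti}\le L^2\Lambda$, the leading term never exceeds the order $dL\sqrt{\Lambda T}\log T$ of Lee et al. (2024) by more than the factor $\iota=O(\log\log T+\log(1/\delta))$. It can be smaller by an unbounded factor. In the random intercept example, the guarantee improves from $\tilde O(dL\sqrt{(mD+\sigma^2)T})$ to $\tilde O(dL\sqrt{\sigma^2T+\bar\Lambda+m})$.

**Computation.** The set $\mathcal J$ is exponentially large. For small $k$, one can replace it by constant matrices $P^{-1}$ from a $\sigma_0^2/2$-net, in operator norm, of $\{M:\sigma_0^2I\preceq M\preceq\bar\Lambda I\}$. At most $(5\bar\Lambda/\sigma_0^2)^{(k+1)^2}$ points are needed, and one of them satisfies (9) below. The same proof then gives Theorem 5 with $r+\log T$ replaced by $k+1$. For fixed $k$, this version uses polynomially many experts in $\bar\Lambda/\sigma_0^2$.

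## Matching Lower Bounds

Let $\mathcal I$ be the class of instances satisfying Assumptions 1–3 with $K=2^d$ arms, a given $\sigma$, $\Lambda\le\bar\Lambda$ and all $\nu_{ti}\le\nu$. Put $T_0=\min\{T,kr\}$.

**Theorem 6.** *Let $m,k\ge8$ and $4L^2m\sigma^2\log k\le\nu\le L^2\bar\Lambda$. For a universal $c>0$ and every algorithm, some instance in $\mathcal I$ has*

$$\mathbb ER(T)\ge c\Big[\min\{d\sqrt{\nu T},\,GT\}+\min\Big\{dL\sqrt{\bar\Lambda T_0/\log k},\,GT_0\Big\}+G\min\{d,T\}\Big].$$

*The instance has Gaussian noise, contexts fixed in advance, and $f(\mu)=Lm^{-1/2}\mathbf 1^\top\mu$. The first and third terms remain when $D$ is known.*

Each round has regret at most $2G$. Taking $\delta=1/(T+1)$ in Theorems 2 and 5 therefore gives the minimax rates.

**Corollary 7.** *Under the conditions of Theorem 6, suppose $T\ge d$ and $T_0\ge d^2\bar\Lambda/m$. Up to factors polylogarithmic in $T$, $k$ and $\bar\Lambda/\sigma^2$, the minimax expected regret over $\mathcal I$ is*

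$$d\sqrt{\nu T+L^2m}\quad\text{for known }D,\qquad d\sqrt{\nu T+L^2\bar\Lambda\min\{T,kr\}+L^2m}\quad\text{for unknown }D.$$

The condition on $T_0$ says that $dL\sqrt{\bar\Lambda T_0}$ does not exceed the trivial regret scale $GT_0$ of that many rounds.

## Conclusion

Given an upper bound on $\Lambda$ and a lower bound on $\sigma$, the regret of GLS can be attained, up to logarithms and an additive cost, without identifying the covariance. That cost corresponds to $\tilde O(k\min(m,k))$ rounds at the worst-case variance, and it is sharp in the regime of Corollary 7. We leave open the sharp cost outside that regime, its dependence on $K$, and a polynomial-time algorithm for general $k$.

## Appendix

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Note that $\iota\ge1$.

### Proof of Proposition 1

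We have $w_t\le G/\sqrt\zeta=10^{-6}\iota^{-2}\le1$ and $\det A_t=(1+w_t)\det A_{t-1}$. Also $\|x_t\|^2/w_t\le G\|A_{t-1}\|^{1/2}$, so $\|A_t\|^{1/2}\le\|A_{t-1}\|^{1/2}+G$. Hence $\|A_T\|\le\zeta(1+T)^2$, and

$$\sum_tw_t\le\tfrac32\sum_t\log(1+w_t)\le3d\log(1+T).$$

Let $\xi_t=u_t^\top\eta_t$ and $\Psi_t=\|\hat\beta_t-\beta\|_{A_t}^2$, so that $\Psi_0\le\zeta$. When $x_t\ne0$, the vector $A_t(\hat\beta_t-\beta)$ changes by $x_t\xi_t/w_t$. The Sherman–Morrison formula gives

$$\Psi_t-\Psi_{t-1}=\frac{2\xi_t\epsilon_t}{w_t}+\xi_t^2-\frac{(\epsilon_t+w_t\xi_t)^2}{w_t(1+w_t)}=\frac{\xi_t^2}{1+w_t}+\frac{2\xi_t\epsilon_t-\epsilon_t^2}{w_t(1+w_t)}.$$

Put $g_t=\epsilon_t/(w_t(1+w_t))$, with $g_t=0$ if $x_t=0$. Then $g_t^2\le\Psi_{t-1}$ by Cauchy–Schwarz, and $g_t\epsilon_t\ge5\cdot10^5\iota^2\epsilon_t^2$. Summing the increments,

$$\Psi_t+\sum_{\tau\le t}g_\tau\epsilon_\tau\le\zeta+\sum_{\tau\le t}\xi_\tau^2+2\sum_{\tau\le t}g_\tau\xi_\tau.\tag{7}$$

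Since $s_t$ is determined before $Y_t$, we may stop just before $\sum s_\tau^2$ exceeds $S$. For an independent standard normal $N$, Assumption 2 gives

$$\mathbb E_te^{\xi_t^2/(4S)}=\mathbb E_te^{N\xi_t/\sqrt{2S}}\le\big(1-s_t^2/(2S)\big)^{-1/2}\le e^{s_t^2/(2S)}.$$

So, with probability at least $1-e^{-\iota}$, $\sum_{\tau\le t}\xi_\tau^2\le2S+4\iota S\le6\iota S$ up to the stopping time.

Let $\bar\Psi=2\zeta+20\iota S$ and $g_t'=g_t\mathbf 1\{\Psi_{t-1}\le\bar\Psi\}$. Apply Ville's inequality to $\exp\sum(\theta g_\tau'\xi_\tau-\theta^2g_\tau'^2s_\tau^2/2)$ with $\theta=\sqrt{2\iota/(\bar\Psi S)}$. With probability at least $1-e^{-\iota}$, this gives $\sum_{\tau\le t}g_\tau'\xi_\tau\le\sqrt{2\iota\bar\Psi S}$ up to the stopping time.

On both events we argue by induction. If $\Psi_\tau\le\bar\Psi$ for all $\tau<t$, then $g'_\tau=g_\tau$ for $\tau\le t$, and the right side of (7) is at most

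$$\zeta+6\iota S+2\sqrt{2\iota\bar\Psi S}\le\zeta+10\iota S+\bar\Psi/2=\bar\Psi.\qquad\square$$

### The Potential

For $P\succ0$, let $\Phi(P)=\operatorname{tr}(P\Sigma)-\log\det(P\Sigma)$. Since $y-\log y\ge y/2$ for $y>0$, we have $\Phi(P)\ge\operatorname{tr}(P\Sigma)/2>0$. By (5), $\Phi(P_0)\le\Phi_0$. For every $q$, and every $c$ with $P+cqq^\top\succ0$,

$$q^\top\Sigma q\le2\Phi(P)\,q^\top P^{-1}q,\qquad \Phi(P+cqq^\top)-\Phi(P)=c\,q^\top\Sigma q-\log(1+c\,q^\top P^{-1}q).\tag{8}$$

We also use $-\log(1+c)\le-c+c^2$ for $c\ge-1/2$.

### Proof of Proposition 3

We build $j^*$ along the realized sequence. In round $t$, as long as some point $q$ of the current net has $|q^\top\Sigma q-1|>1/4$, append and execute its triple, with the sign of $1-q^\top\Sigma q$. By (8) with $c=\pm1/8$, the potential changes by at most

$$c(q^\top\Sigma q-1)+c^2\le-\tfrac1{32}+\tfrac1{64}=-\tfrac1{64}.$$

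Thus at most $64\Phi_0$ triples are appended over all rounds, and $j^*\in\mathcal J$.

When the repairs of round $t$ end, let $M$ be the maximum of $|q^\top(\Sigma-P^{-1})q|$ over the unit sphere of $(\mathcal S_t,\|\cdot\|_{P^{-1}})$. Moving a maximizer to its nearest net point changes this form by at most $M/2$. Hence $M\le1/4+M/2$, which gives

$$\tfrac12\,q^\top P^{-1}q\le q^\top\Sigma q\le\tfrac32\,q^\top P^{-1}q\qquad\text{for all }q\in\mathcal S_t.\tag{9}$$

Apply (9) to $(Z_t^\top u/\sqrt m,0)$ and to $(0,\|u\|)$, and add. Since $\Sigma$ is block diagonal, (5) yields $V_t\preceq\frac32\hat V_t^{j^*}$ and $\hat V_t^{j^*}\preceq4V_t$. If $u^*$ is the GLS weight for $x_t$, minimality of the proposal gives

$$(u_t^{j^*})^\top V_tu_t^{j^*}\le\tfrac32\,u^{*\top}\hat V_t^{j^*}u^*\le6\,u^{*\top}V_tu^*\le6\nu_{ta_t}.\qquad\square$$

### Proof of Proposition 4

*Step 1: large variances are visible.* Let $\xi=(u_t^{j_t})^\top\eta_t$ have conditional variance $s^2$. Comparing Taylor coefficients at zero in $\mathbb E_te^{\theta\xi}\le e^{\theta^2s^2/2}$ gives $\mathbb E_t\xi^3=0$ and $\mathbb E_t\xi^4\le3s^4$.

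Now $z_t^{j_t}=\xi-\epsilon_t$. So $W=(z_t^{j_t})^2/b_t$ has conditional mean $\mu\ge s^2/b_t$ and satisfies $\mathbb E_tW^2\le3\mu^2$. For $c\in[0,1]$ we have $\min\{1,W\}\ge cW-c^2W^2/4$. Taking $c=2/(3\max\{1,\mu\})$ gives $\mathbb E_t\phi_t\ge\frac13\min\{1,\mu\}$.

Put $\rho_t=\tilde q_t^\top\Sigma\tilde q_t/b_t$. By (5) and (8),

$$\mathbb E_t\phi_t\ge\tfrac16\min\{1,\rho_t\},\qquad \rho_t\le2\Phi(P_{t-1}).\tag{10}$$

*Step 2: one round of the guard.* We claim that

$$\Phi(P_t)-\Phi(P_{t-1})\le(\kappa I_t-\phi_t/2)\rho_t+\phi_t-(\kappa-\kappa^2)I_t .$$

If $I_t=0$, the logarithmic term in (8) is at most $-\log(1-\phi_t/2)\le\phi_t$. If $I_t=1$, it equals $-\log(1+\kappa-\phi_t/2)\le-\kappa+\kappa^2+\phi_t$. This proves the claim.

By (5) and the choice of $u_t$, we also have $s_t^2/B\le I_t+(1-I_t)\rho_t$. Define

$$F_t=\Phi(P_t)+\frac\kappa{2B}\sum_{\tau\le t}s_\tau^2-\frac32\sum_{\tau\le t}\phi_\tau .$$

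Since $\kappa\le1/2$, the two bounds combine to

$$F_t-F_{t-1}\le\kappa\rho_t-\phi_t(1+\rho_t)/2.\tag{11}$$

*Step 3: concentration.* Let $t^*$ be the first $t$ with $Q_t>H$ or $F_t>\Phi_0+H$. Because $\phi_\tau\le\ell_\tau^{j_\tau}$, every $t<t^*$ satisfies

$$\Phi(P_t)+\frac\kappa{2B}\sum_{\tau\le t}s_\tau^2\le H+\tfrac32Q_t\le\tfrac52H.\tag{12}$$

By (10), $\rho_t\le5H$ for $t\le t^*$. For such $t$, set $\theta=\iota/H$ and $y=\theta(1+\rho_t)/2\le3\iota$. Convexity, the bound $1-e^{-y}\ge y/(1+y)$ and (10) give

$$\mathbb E_te^{-y\phi_t}\le1-\frac y{1+y}\,\mathbb E_t\phi_t\le\exp\Big(-\frac{\theta\rho_t}{12(1+3\iota)}\Big)\le e^{-\theta\kappa\rho_t}.$$

By (11), $\exp(\theta(F_{t\wedge t^*}-F_0))$ is therefore a supermartingale. With probability at least $1-e^{-\iota}$, we get $F_{t\wedge t^*}\le\Phi_0+H$ for all $t$. On this event, $Q_t\le H$ implies $t<t^*$. Then (12) gives $\sum_{\tau\le t}s_\tau^2\le5BH/\kappa=240\,\iota BH$. $\square$

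### Proof of Theorem 5

If $T<\Phi_0$, then $\min\{T,n_0\}=T$. Proposition 1 with $S=BT$ and (4) prove the claim. Assume now that $T\ge\Phi_0$.

*Step 1: the radii are valid.* For each $H=2^l\Phi_0$ with $0\le l\le\lceil\log_2(1+T)\rceil$, apply Proposition 4, and apply Proposition 1 with $S=240\,\iota BH$. Since $\Phi_0\le Q_t\le\Phi_0+T$, every $t$ has a level with $Q_t\le H\le2Q_t$. Hence, for all $t$,

$$\|\hat\beta_t-\beta\|_{A_t}^2+5\cdot10^5\iota^2\sum_{\tau\le t}\epsilon_\tau^2\le2\zeta+9600\,\iota^2BQ_t\le\alpha_t^2.\tag{13}$$

In particular, (4) holds.

*Step 2: the losses are small.* If $W_t\in[0,1]$ is adapted with conditional means $\mu_t$, then $\exp\sum(W_t-2\mu_t)$ is a supermartingale, because $e^W\le1+2W$. We use this twice. First, with probability at least $1-e^{-\iota}$, all scripts simultaneously satisfy

$$\sum_t\ell_t^j\le\frac2B\sum_t\big((u_t^j)^\top V_tu_t^j+\epsilon_t^2\big)+\log|\mathcal J|+\iota .$$

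The union bound covers the trajectory-dependent script $j^*$.

Second, let $\bar\ell_t=\sum_jp_t(j)\ell_t^j$. The draw $j_t$ is conditionally independent of $Y_t$, so we may reveal it after $Y_t$. With probability at least $1-e^{-\iota}$, this gives $\sum_t\ell_t^{j_t}\le2\sum_t\bar\ell_t+\iota$.

Since $e^{-\ell}\le1-\ell/2$ on $[0,1]$, the total Hedge weight is multiplied by at most $e^{-\bar\ell_t/2}$ in round $t$. Therefore $\sum_t\bar\ell_t\le2\sum_t\ell_t^{j^*}+2\log|\mathcal J|$. Combining these three bounds with Proposition 3,

$$BQ_T\le48\sum_t\nu_{ta_t}+8\sum_t\epsilon_t^2+B\big(\Phi_0+8\log|\mathcal J|+5\iota\big).\tag{14}$$

*Step 3: conclusion.* Substitute (14) into $\alpha_T^2=2\zeta+10^4\iota^2BQ_T$. By (13), the term containing $\sum_t\epsilon_t^2$ contributes at most $0.16\,\alpha_T^2$, and it can be moved to the left side. Using (6),

$$\alpha_T^2\le C'\Big[\zeta+\iota^2\Big(\sum_t\nu_{ta_t}+Bn_0\Big)\Big]$$

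for a universal $C'$. Also $Q_T\le2T$, so $\alpha_T^2\le2\zeta+2\cdot10^4\iota^2BT$. Inserting the smaller of these bounds into (4) proves the inequality. The total failure probability is at most $(3\lceil\log_2(1+T)\rceil+5)e^{-\iota}=\delta$. $\square$

### Proof of Theorem 6

It suffices to prove each of the three terms separately.

**Common design.** Arms are indexed by $x\in\{\pm d^{-1/2}\}^d$. The first $m_1=\lceil m/2\rceil$ rows of $X$, called *treated*, equal $x^\top$, and the other rows are zero. The reward is $G_1x^\top\beta$, where $G_1=Lm_1/\sqrt m\in[G/2,\,2G/3]$. The matrix $Z_t$ is the same for all arms, and its treated rows coincide.

We show the learner $Y_t-e_t$. This can only help, since the learner can simulate $e_t$. The treated rows then carry a single number $x_t^\top\beta+\xi_t$, where $x_t$ now denotes the played arm. The hypotheses imply $\sigma^2\le\nu/(2G^2)\le\bar\Lambda/16$.

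**A testing bound.** We adapt the hypercube argument (Lattimore and Szepesvári 2020, Chapter 24) to correlated noise. Consider $N$ rounds and side information $\Gamma$, given at the start, with $(\Gamma,\xi)$ independent of $\beta$. Suppose that $\xi\sim\mathcal N(0,C)$ given $\Gamma$, where $C$ is block diagonal and each block $C_l$ satisfies $\mathbb E\|C_l^{-1}\|\le1/v$.

Draw $\beta$ uniformly from $\{\pm\Delta\}^d$, with $\Delta=\min\{d^{-1/2},\sqrt{dv/(4N)}\}$. Each wrong sign in $x_t$ costs $2G_1\Delta/\sqrt d$. The regret in these rounds therefore lies between zero and

$$R_{\max}=2G_1N\sqrt d\,\Delta=G_1\min\{2N,\,d\sqrt{vN}\}.$$

Let $\beta$ and $\beta'$ differ in one coordinate. The vector $a=(x_t^\top(\beta-\beta'))_{t\le N}$ has entries $\pm2\Delta/\sqrt d$. Write $C=MM^\top$ with $M$ lower triangular. Under $\beta$, the log-likelihood ratio is

$$(M^{-1}\xi)^\top M^{-1}a+\tfrac12\,a^\top C^{-1}a .$$

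Given $\Gamma$, the entries of $M^{-1}\xi$ are independent standard normals, and $(M^{-1}a)_t$ is determined before the $t$-th of them is revealed. So the first term has mean zero, and the Kullback–Leibler divergence is at most $2N\Delta^2/(dv)\le1/2$.

By Pinsker's inequality, the total variation distance is at most $1/2$. Each sign is thus wrong with average probability at least $1/4$, and

$$\mathbb E\,[\text{regret in the }N\text{ rounds}]\ge R_{\max}/4.\tag{15}$$

**First term.** Let $v=\nu/(2G^2)$ and $D=vI_k$. Let the treated rows of $Z_t$ select the first random effect, and let the other rows be zero. Then $\Lambda=mv+\sigma^2<\bar\Lambda$. The weight $G_1/m_1$ on each treated row shows that $\nu_{ti}\le G_1^2(v+\sigma^2)<\nu$. Apply (15) with $N=T$ and $C=vI$.

**Second term.** Let $h=\lfloor r/4\rfloor\ge2$, $n=2h$ and $\chi^2=\bar\Lambda/(14m\log k)$. Form $b=\lfloor k/(2n)\rfloor$ groups of $2n$ random effects, and set any remaining effects to zero. In every round, the effects of group $g$ are

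$$\chi\,(\omega,\ W_g\omega),\qquad \omega\sim\mathcal N(0,I_n),$$

with $\omega$ independent across groups and rounds. The matrices $W_g\in\mathbb R^{n\times n}$ are drawn once, with independent $\mathcal N(0,1/n)$ entries, and they determine $D$.

Devote a phase of $h$ rounds to each pair $(g,l)\in[b]\times[n]$. In that phase, the treated rows of $Z_t$ select the effect $\chi(W_g\omega)_l$. Another $n\le m-m_1$ rows select the coordinates of $\chi\omega$, and the remaining rows are zero. The phases occupy $N=\min\{T,bnh\}$ rounds, and $N\ge T_0/32$ because $b\ge k/(4n)$ and $h\ge r/8$. Afterwards, set $Z_t=0$.

*Membership in $\mathcal I$.* We use $\mathbb P(\|W_g\|>2+y/\sqrt n)\le e^{-y^2/2}$ (Vershynin 2012, Theorem 5.32 and Proposition 5.34), with $y^2=2\log(8k)$. It gives an event $\mathcal E$ of probability at least $7/8$ on which

$$1+\|W_g\|^2\le9+\log(8k)\le7\log k\qquad\text{for all }g.$$

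On $\mathcal E$ we have $\lambda_{\max}(D)=\chi^2\max_g(1+\|W_g\|^2)\le\bar\Lambda/(2m)$, so $\Lambda<\bar\Lambda$. Put weight $G_1/m_1$ on each treated row, and $-G_1$ times the $l$-th row of $W_g$ on the $n$ rows that carry $\chi\omega$. This cancels the random effects, so $\nu_{ti}\le7G_1^2\sigma^2\log k<\nu$.

*Regret.* Reveal all vectors $\omega$ in advance. Let $\Gamma_{gl}\in\mathbb R^{h\times n}$ collect those used in phase $(g,l)$. Different phases use different rows of the matrices $W_g$. Given the $\omega$'s, the treated noise is therefore Gaussian and block diagonal, with blocks $C_{gl}=\chi^2\Gamma_{gl}\Gamma_{gl}^\top/n$.

Proposition A.3 of Halko, Martinsson, and Tropp (2011) implies the following for a standard Gaussian $h\times n$ matrix $\Gamma$ with $n\ge h\ge2$:

$$\mathbb P(\|\Gamma^\dagger\|\ge y)\le(y_0/y)^p,\qquad p=n-h+1,\quad y_0=e\sqrt n/p .$$

Here $p\ge3$ and $p\ge n/2$. Integrating gives $\mathbb E\|\Gamma^\dagger\|^2\le3y_0^2\le90/n$, so $\mathbb E\|C_{gl}^{-1}\|\le90/\chi^2$. A truncated final phase gives a principal submatrix, which obeys the same bound.

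Thus (15) applies with $v=\chi^2/90$. The complement of $\mathcal E$ contributes at most $R_{\max}/8$ to the expectation. Hence some fixed $\beta$ and some fixed $(W_g)$ in $\mathcal E$ have expected regret at least $R_{\max}/8$, which is the second term up to a constant.

**Third term.** Take $D=0$, so that the revealed observations are exact, and draw $\beta$ uniformly from the unit sphere. By symmetry, the posterior mean before round $t$ is the projection of $\beta$ onto the span of the earlier arms. By rotational invariance, coordinates along successively chosen orthonormal directions have the same law as fixed coordinates. This projection therefore has expected squared norm at most $(t-1)/d$.

For $t\le\lceil d/4\rceil$, the learner's expected reward is thus at most $G_1/2$. The expected optimal reward is $G_1\mathbb E\|\beta\|_1/\sqrt d\ge G_1\sqrt{2/\pi}$. Each of the first $\min\{T,\lceil d/4\rceil\}$ rounds costs at least $G_1/4$, which gives the third term.

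Finally, the bounds on $\Lambda$ and $\nu_{ti}$ hold with slack in all three constructions. Adding a small multiple of $I_k$ to $D$ only adds independent noise that the learner could simulate. The theorem therefore also holds when $D$ is required to be positive definite, as in Lee et al. (2024). $\square$
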